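# The rank of a mutual information matrix under point-wise error constraints

Claude

*Autonomous unpublished manuscript*

***Abstract*—The rank needed to approximate a matrix of pairwise mutual informations to a point-wise tolerance is determined, up to logarithmic factors in the exponent. We consider sensors that respond independently, in arbitrary nonlinear and noisy ways, to a hidden background with $K$ states. Off the diagonal, their correlation matrix agrees with a matrix of rank less than $K$. We prove that approximating their mutual information matrix to within $\epsilon$ nats requires, in the worst case, a rank whose logarithm is about $K^{1/4}e^{-\epsilon}$, and that such a rank always suffices. For sensors with $q$ output levels, $K^{1/4}$ is replaced by $\min(K^{1/4},\sqrt q)$. A rank exponential in a power of $K$ is also required for the maximal information coefficient, and for every bounded measure that separates nearly independent pairs from strongly dependent ones. A simple background therefore need not produce the low-rank matrix on which pattern detection by matrix decomposition relies.**

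***Index Terms*—Pattern detection, robust principal component analysis, mutual information, approximate rank, latent class models.**

## I. Introduction

We study whether a simple background process gives rise to a low-rank matrix of *mutual informations*.

The question comes from the detector of Paffenroth, du Toit, Nong, Scharf, Jayasumana, and Bandara [1]. Their method, eRPCA, extends robust principal component analysis [2]. It splits the correlation matrix of a sensor network into a low-rank background, sparse anomalies, and a residual that is bounded entry by entry. The split is meaningful because a background driven by few latent signals has a low-rank correlation matrix. The authors close by proposing to replace correlation with mutual information, kernel maps, copulas, or maximal information coefficients. They do not ask whether the background remains low-rank after this replacement.

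We answer this question for a background that takes $K$ values. The standard kernel and concordance statistics need rank at most $\binom K2$. Mutual information needs rank

$$\exp\big(K^{1/4+o(1)}\big)$$

in the worst case, at every fixed positive tolerance. At tolerance $\alpha\log K$, with $0<\alpha<1/4$, the exponent $1/4$ becomes $1/4-\alpha$.

The least rank within a point-wise tolerance is known as *approximate rank* [3]. Udell and Townsend [4] bound it for matrices generated by piecewise analytic functions of latent variables, under derivative bounds that $t\log t$ violates near zero. Approximating $t\log t$ directly by a polynomial, as is done in entropy estimation [5], leads to an upper bound with exponent $1/2$.

The closest lower bounds come from communication complexity, where the nuclear norm is a standard tool [6], [7]. Göös and Jain [8], building on [9], study a collision problem that amounts to telling mutual information $0$ from $\log2$ for two noiseless sensors. Their nuclear norm argument gives the exponent $1/12$. Later bounds for collision problems concern classical protocols [10] or one-way quantum protocols [11], and do not bound rank from below. Bun, Kothari, and Thaler [12] show that approximating the entropy of a list over $n$ symbols, to a certain constant error, requires polynomial degree about $\sqrt n$. This matches an algorithm of Li and Wu [13].

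Our contributions are an upper bound for arbitrary priors and arbitrary noisy sensors, and a lower bound that matches it in the number of states, the number of output levels, and the tolerance. The results are asymptotic and worst-case. They describe what a latent model guarantees, and do not predict the rank of a particular measured data set.

Section II gives the model, states both bounds, and proves the lower one. Section III treats eRPCA and other similarity measures, and Section IV lists open questions. The upper bound is proved in the appendix.

## II. Methods, Assumptions, and Procedures

### A. Theoretical Background for Point-wise Approximation

Logarithms are natural unless marked otherwise, and $H$ and $I$ denote entropy and mutual information. For a finite list $z$, we write $H(z)$ for the entropy of a uniformly chosen entry.

We write $\|\cdot\|$, $\|\cdot\|_*$, and $\|\cdot\|_F$ for the spectral, nuclear, and Frobenius norms. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entry-wise. Since $\|L\|_*\le\sqrt{\operatorname{rank}L}\,\|L\|_F$, any two $d\times d$ matrices satisfy

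$$\langle\Psi,L\rangle\le\|\Psi\|\,\|L\|_*\le d\,\|\Psi\|\,\|L\|_\infty\sqrt{\operatorname{rank}L}.\tag{1}$$

For an $m\times m$ similarity matrix $M$ with unobserved diagonal, and a common tolerance $\epsilon$, the program of [1] is:

[eRPCA]

$$\min_{L,S}\ \|L\|_*+\lambda\|S\|_1\quad\text{subject to}\quad|M_{ij}-L_{ij}-S_{ij}|\le\epsilon\quad(i\ne j).\tag{2}$$

Nonzero entries of $S$ are reported as anomalies. In a network without anomalies each of them is a false alarm, so the rank attainable with $S=0$ is the first quantity of interest.

### B. Latent State Models

Let $K,q\ge2$. A *$(K,q)$-network* consists of a hidden state $U$ with at most $K$ values and sensor outputs $Y_1,\dots,Y_m$ with at most $q$ values each. The outputs are conditionally independent given $U$. The prior of $U$ and the conditional laws of the outputs are arbitrary. A sensor is *noiseless* if its output is a function of $U$.

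All dependence in such a network is due to the background. Its *mutual information matrix* is

$$M_{ij}:=I(Y_i;Y_j)\qquad(i\ne j).$$

Our bounds use the parameters

$$\kappa:=\min(q,\sqrt K),\qquad\Lambda:=1+\log\kappa,\qquad\Delta:=\sqrt\kappa\,e^{-\epsilon}.\tag{3}$$

In particular, $\Delta=K^{1/4}e^{-\epsilon}$ whenever $q\ge\sqrt K$.

### C. Rank of the Mutual Information Matrix

**Theorem 2.1 (Upper Bound):** For each $\epsilon_0\in(0,1]$ there is a constant $C$ with the following property. For every $(K,q)$-network and every $\epsilon\ge\epsilon_0$, some matrix $L$ satisfies $|M_{ij}-L_{ij}|\le\epsilon$ for all $i\ne j$, and

$$\operatorname{rank}L\le\exp\big(C(1+\Delta)\Lambda^3\log K\big).$$

*Proof:* See the appendix. ■

The bound does not depend on $m$. A single network matches it at all tolerances simultaneously, even when a positive fraction of the entries is exempt from the constraint.

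**Theorem 2.2 (Lower Bound):** Let $\kappa$ exceed a sufficiently large absolute constant, and let $m\ge m_0:=\exp(3\kappa\Lambda^2)$. There is a $(K,q)$-network of $m$ noiseless sensors with the following property. If $\epsilon\ge0$ is such that $\Delta\ge5\Lambda^4$, and $|M_{ij}-L_{ij}|\le\epsilon$ for all but at most $m^2/m_0$ pairs $i\ne j$, then

$$\operatorname{rank}L\ge\exp\Big(\frac{\Delta}{5\Lambda^3}\Big).$$

In the remaining range $\Delta<5\Lambda^4$, Theorem 2.1 gives a rank that is quasi-polynomial in $K$.

### D. Construction of the Network

Throughout this subsection $\kappa$ is large. Let $k$ be the largest integer with $16k^{3/2}2^k\le\kappa$, so that $\Lambda\le k\le2\Lambda$. Let $w$ be the power of two with $8k\le w<16k$, and set

$$n:=2^k,\qquad N:=kn,\qquad V:=\mathbb F_2^k,\qquad G:=\mathbb F_2^{\log_2w}\times V.$$

The hidden state $U=(U_1,U_2)$ is uniform on $([N]\times[w])\times G$. Let $\mathcal X$ be the group of all functions $x:[N]\times[w]\to G$. A sensor of *type* $x$ reports

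$$Y_x:=U_2+x(U_1).\tag{4}$$

Thus every sensor sees one common signal plus its own function of a second signal. Adding a common uniform group element in this way is the unfolding used in [8], [9].

There are $kw^2n^2\le\kappa^2\le K$ states and $|G|=wn\le\kappa\le q$ output values. Also,

$$\log|\mathcal X|=Nw\log|G|\le\kappa\Lambda^2.$$

Each $Y_x$ is uniform and independent of $U_1$, and $Y_x+Y_{x'}=(x+x')(U_1)$. Therefore

$$I(Y_x;Y_{x'})=\log|G|-H(x+x').\tag{5}$$

We divide the $m$ sensors into $2|\mathcal X|$ groups, each of size at least $m/(4|\mathcal X|)$. Each type is assigned to two groups, called its row group and its column group. This defines the network.

Theorem 2.2 will follow from two distributions on pairs of types that differ greatly in mutual information but are close in spectral norm.

**Proposition 2.3 (Dual Certificate):** Let $1\le r\le\kappa/\Lambda^8$ and $\theta:=\sqrt{\kappa/r}/\Lambda^3$. There are probability distributions $P_0,P_1$ on $\mathcal X\times\mathcal X$ such that:

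1. The mean of $I(Y_x;Y_{x'})$ under $P_0$ is at most $4/\Lambda$.
2. For every pair in the support of $P_1$, the law of $(Y_x,Y_{x'})$ is supported on at most a fraction $2/r$ of $G\times G$. In particular, $I(Y_x;Y_{x'})\ge\log(r/2)$.
3. As matrices, $\|P_1-P_0\|\le e^{-\theta}/|\mathcal X|$.

We need two lemmas. The first adapts the construction in [12] to an entropy gap of prescribed size. It uses moment matching as in [5], and interpolation at square nodes as in [14].

**Lemma 2.4:** Let $r\ge1$, and let $D\ge k$ be an integer with $112k^4rD^2\le n$. There are distributions $Q_0,Q_1$ on $V^N$ such that:

1. $\mathbb E_{Q_0}H(z)\ge\log n-4/k$.
2. Every list in the support of $Q_1$ has at most $2n/r$ distinct entries.
3. If $|f|\le1$ and $f$ depends on at most $D$ coordinates, then $|\mathbb E_{Q_1}f-\mathbb E_{Q_0}f|\le4e^{-D}$.

*Proof:* Put $\gamma:=k^{-2}$ and $A:=7k^2$.

*Matching moments.* On the $D+2$ nodes $\{0,1\}\cup\{Aj^2:1\le j\le D\}$, let $\omega(u)$ be proportional to $\prod_{u'\ne u}(u-u')^{-1}$, with $\omega(0)=1$. These divided-difference weights annihilate all polynomials of degree at most $D$. Their signs alternate, so $\omega(1)<0$.

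The identity $\prod_{i\in[D]\setminus\{j\}}|j^2-i^2|=(D-j)!\,(D+j)!/(2j^2)$ gives

$$|\omega(Aj^2)|=\frac{2}{Aj^2-1}\prod_{i=1}^j\Big(1-\frac j{D+i}\Big)\le\frac{4e^{-j^2/(2D)}}{Aj^2}.\tag{6}$$

These bounds sum to at most $\gamma$.

The positive and negative parts of $\omega$ have the same mass, which is at least one. Normalize them, and let $\nu_0$ and $\nu_1$ be the respective laws of $\xi:=1+ru$. Both laws are supported in $[1,n]$, and their first $D$ moments agree. Moreover, $\nu_0(\xi\ne1)\le\gamma$, and $\xi>r$ under $\nu_1$.

For $\sigma\in\{0,1\}$, define a random variable $c$ by

$$\Pr(c=\xi)=(1-\gamma)\,\nu_\sigma(\xi)/\xi,$$

with the remaining mass at zero. Then $\mathbb Ec=1-\gamma$, and the first $D$ moments of $c$ do not depend on $\sigma$.

Take independent copies $c_v$ for $v\in V\setminus\{0\}$, and put

$$W:=\sum_{v\ne0}c_v,\qquad p_v:=c_v/n\quad(v\ne0),\qquad p_0:=1-W/n.$$

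If $W\le n$, let $z$ consist of $N$ independent draws from $p$. Otherwise let $z$ be the zero list. This defines $Q_\sigma$. Under $Q_1$ the list has at most $n/r+1\le2n/r$ distinct entries, which proves the second claim.

*A tail bound.* Let $s:=2D/(\gamma n)$. The hypothesis on $D$ says that $2srA\le1/(4D)$. The first two values of $\xi$ are at most $2r$, and $1+rAj^2\le2rAj^2$. Hence (6) gives

$$\mathbb E_{\nu_\sigma}[\xi e^{s\xi}]\le2re^{1/4}+8r\sum_{j\ge1}e^{-j^2/(4D)}\le17r\sqrt D\le\gamma/s.$$

Using $e^y\le1+y+y^2e^y/2$ for $y\ge0$, we obtain $\mathbb Ee^{sc}\le1+s(1-\gamma/2)$. Therefore

$$\mathbb Ee^{s(W-n)}\le e^{-sn\gamma/2}=e^{-D}.\tag{7}$$

*The third claim.* Regard $f$ as a function on $V^D$, and define

$$F:=\sum_{v\in V^D}f(v)\,p_{v_1}\cdots p_{v_D}.$$

This is a polynomial of degree at most $D$ in the $c_v$, so $\mathbb EF$ does not depend on $\sigma$. When $W\le n$, it equals the conditional mean of $f(z)$. When $W>n$,

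$$|F|\le(2W/n-1)^D\le e^{s(W-n)}.$$

By (7), $|\mathbb E_{Q_\sigma}f-\mathbb EF|\le2e^{-D}$ for each $\sigma$, as required.

*The first claim.* Let $\sigma=0$ and $\Theta:=\sum_{v\ne0}p_v\log(1/p_v)$. Since $\mathbb E_{\nu_0}\log\xi\le\gamma\log n$ and $\log n\le k$,

$$\mathbb E\Theta=(1-\gamma)(1-1/n)\big(\log n-\mathbb E_{\nu_0}\log\xi\big)\ge\log n-2/k-k/n.$$

Every nonzero $c_v$ is at least one, so $\Theta\le kW/n$. By (7), the event $W>n$ contributes at most $ke^{-D}$ to $\mathbb E\Theta$.

Now condition on $p$ with $W\le n$, and let $\hat p$ be the empirical law of $z$. Then $H(p)\ge\Theta$, and

$$H(p)-\mathbb EH(z)=\mathbb E\,\mathrm{KL}(\hat p\,\|\,p)\le\mathbb E\,\chi^2(\hat p\,\|\,p)\le n/N=1/k.$$

Altogether, $\mathbb E_{Q_0}H(z)\ge\log n-3/k-k/n-ke^{-D}\ge\log n-4/k$. ■

The second lemma converts indistinguishability on few coordinates into a spectral bound. It plays the role of the pattern matrix in [7], while enlarging the alphabet only by the factor $w=O(\log n)$. Its proof uses a set of small bias in the sense of [15].

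**Lemma 2.5:** There is a partition of $G$ into sets $G_v$, $v\in V$, each of size $w$, with the following property. For characters $\chi_1,\dots,\chi_w$ of $G$ and a uniformly random ordering $(g_1,\dots,g_w)$ of $G_v$, put

$$\beta(v):=\mathbb E\prod_{j=1}^w\chi_j(g_j).$$

If the characters are all equal, then $\beta(v)$ does not depend on $v$. Otherwise $|\beta(v)|\le5/8$ for every $v$.

*Proof:* Choose a uniformly random map $\varphi:\mathbb F_2^{\log_2w}\to V$, and let

$$G_v:=\{(a,\varphi(a)+v):a\in\mathbb F_2^{\log_2w}\}.$$

A nontrivial character that ignores the second coordinate has mean zero on $G_0$. The mean of any other nontrivial character is an average of $w$ independent uniform signs. By Hoeffding's inequality, it exceeds $1/2$ in magnitude with probability at most $2e^{-w/8}$.

Since $2wne^{-w/8}\le32k(2/e)^k<1$, we can fix $\varphi$ so that all these means are at most $1/2$ in magnitude. The same bound then holds on each translate $G_v$.

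If all the characters equal $\chi$, then $\beta(v)=\chi(\sum_{g\in G_v}g)$. This sum does not depend on $v$, because $w$ is even.

Otherwise, choose $j,l$ such that $\chi:=\chi_j\chi_l$ is nontrivial. Exchanging $g_j$ and $g_l$ multiplies the product by $\chi(g_j)\chi(g_l)$, so the orderings with $\chi(g_j)\ne\chi(g_l)$ cancel in pairs. Let $\rho\in[1/4,3/4]$ be the fraction of $G_v$ on which $\chi=1$. Then

$$|\beta(v)|\le\Pr\big(\chi(g_j)=\chi(g_l)\big)\le\rho^2+(1-\rho)^2\le5/8.\qquad■$$

*Proof of Proposition 2.3:* Take $D:=\lfloor\sqrt{n/(112k^4r)}\rfloor$. Maximality of $k$ gives $n>\kappa/(32(k+1)^{3/2})$, so $D+1$ is at least an absolute constant times $\Lambda^{1/4}\theta$. Since $\theta\ge\Lambda$ and $\kappa$ is large, $D\ge4\theta\ge k$. Thus Lemma 2.4 applies.

Draw $z$ from $Q_\sigma$. Form $Z\in\mathcal X$ by filling its $i$-th row with a uniformly random ordering of $G_{z_i}$, independently for each $i$. Let $P_\sigma$ be the law of $(x,x+Z)$, where $x$ is uniform and independent of $Z$.

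We have $H(Z)=H(z)+\log w$, so (5) gives

$$I(Y_x;Y_{x+Z})=\log n-H(z).$$

The first claim follows because $k\ge\Lambda$. The sum $Y_x+Y_{x+Z}$ always lies in $\bigcup_iG_{z_i}$, which gives the second claim.

The entry of $P_1-P_0$ at $(x,x')$ depends only on $x+x'$. The matrix is therefore symmetric and is diagonalized by the characters $\chi$ of $\mathcal X$, with eigenvalues

$$\big(\mathbb E_1\chi(Z)-\mathbb E_0\chi(Z)\big)/|\mathcal X|.\tag{8}$$

Such a character is an $N\times w$ array of characters of $G$. Moreover, $\mathbb E[\chi(Z)\mid z]=\prod_i\beta_i(z_i)$, where $\beta_i$ is the function of Lemma 2.5 for row $i$. We distinguish two cases.

*Case 1: At most $D$ rows of the array are nonconstant.* The product depends on at most $D$ coordinates of $z$. By Lemma 2.4, the numerator in (8) is at most $4e^{-D}$ in magnitude.

*Case 2: More than $D$ rows are nonconstant.* The product is at most $(5/8)^D$ in magnitude for every $z$. The numerator is therefore at most $2(5/8)^D$ in magnitude.

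Both bounds are at most $e^{-D/4}\le e^{-\theta}$, which proves the third claim. ■

We state the passage to rank for a general similarity measure, since Section III will use it again.

**Lemma 2.6:** Let $r,\theta,P_0,P_1$ be as in Proposition 2.3, and let $0\le\epsilon\le\Lambda$. Suppose that $\Phi:\mathcal X\times\mathcal X\to[0,\Lambda]$ satisfies

$$\mathbb E_{P_1}\Phi-\mathbb E_{P_0}\Phi\ge2\epsilon+1/\Lambda.$$

Let $x_i$ be the type of sensor $i$. If $|L_{ij}-\Phi(x_i,x_j)|\le\epsilon$ for all but at most $m^2/m_0$ pairs $i\ne j$, then $\operatorname{rank}L\ge e^\theta$.

*Proof:* Choose one sensor from each group, uniformly and independently. The row and column representatives determine an $\mathcal X\times\mathcal X$ submatrix $L'$ that contains no diagonal entry of $L$. Its expected number of exempt entries is at most $16|\mathcal X|^2/m_0<1$, so some choice has none.

For this choice, $\|L'\|_\infty\le2\Lambda$, and (1) gives

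$$1/\Lambda\le\langle P_1-P_0,L'\rangle\le2\Lambda e^{-\theta}\sqrt{\operatorname{rank}L}.$$

Hence $\log\operatorname{rank}L\ge2\theta-2\log(2\Lambda^2)\ge\theta$, because $\theta\ge\Lambda$ and $\Lambda$ is large. ■

*Proof of Theorem 2.2:* Take $r:=e^{2\epsilon+3}$. Then $\sqrt{\kappa/r}\ge\Delta/5\ge\Lambda^4$, so Proposition 2.3 applies, and $\epsilon\le\Lambda$. The two means of the mutual information differ by at least

$$\log(r/2)-4/\Lambda\ge2\epsilon+1.$$

Lemma 2.6 now gives $\log\operatorname{rank}L\ge\theta\ge\Delta/(5\Lambda^3)$. ■

## III. Results and Discussion

### A. Consequences for eRPCA

The network of Section II-D contains no anomalies. Nevertheless, every decomposition of its matrix has a very large rank or a positive density of large false alarms.

**Corollary 3.1 (High Rank or False Alarms):** For the network of Theorem 2.2, suppose that $\Delta\ge14\Lambda^4$. Every feasible pair $(L,S)$ of (2) has at least one of the following properties:

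1. $\operatorname{rank}L\ge\exp(\Delta/(14\Lambda^3))$.
2. More than $m^2/m_0$ entries of $S$ exceed one in magnitude.

If $\lambda=1/\sqrt m$ and $m$ is sufficiently large in terms of $\kappa$, every minimizer has the first property.

*Proof:* If the second property fails, apply Theorem 2.2 with tolerance $\epsilon+1$.

For the last statement, the matrix with entries $I(Y_{x_i};Y_{x_j})$ is feasible with $S=0$. It has rank at most $|\mathcal X|$, and hence nuclear norm at most $\sqrt{|\mathcal X|}\,\Lambda m$. Every minimizer therefore satisfies $\|S\|_1\le\sqrt{|\mathcal X|}\,\Lambda m^{3/2}$. For large $m$ this excludes the second property. ■

### B. Other Similarity Measures

Rescaling or smoothing mutual information does not remove the obstruction. Call a measure of dependence with values in $[0,1]$ *$(a,b)$-separating* if, for some $\alpha\in(0,1]$:

- it is at most $a$ whenever $I(Y;Y')\le\alpha$;
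- it is at least $b$ whenever the support of the joint law has probability at most $\alpha$ under the product of the marginals.

Examples are $1-e^{-2I}$, and the total variation and normalized Hellinger distances between the joint law and the product of its marginals. For each of them, $a$ can be taken arbitrarily close to zero and $b$ arbitrarily close to one.

The population maximal information coefficient $\mathrm{MIC}_*$ [16] is defined by imposing a grid with at least two rows and two columns on a pair of real variables. The mutual information of the resulting cells is divided by the logarithm of the smaller grid dimension, and the supremum is taken over all grids.

**Theorem 3.2 (Bounded Measures):** Take the network of Theorem 2.2 with $q\ge\sqrt K$, and label its output values by distinct real numbers in any way. Suppose that $L$ approximates its similarity matrix within a fixed tolerance $\epsilon$ on all but $m^2/m_0$ off-diagonal entries. The following bounds hold for all sufficiently large $K$, with $c>0$ independent of $K$ and $m$.

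1. For an $(a,b)$-separating measure and $\epsilon<(b-a)/2$,
$$\log\operatorname{rank}L\ge cK^{1/4}/\log^3K.$$
2. For $\mathrm{MIC}_*$ and $\epsilon<1/2$,
$$\log\operatorname{rank}L\ge cK^{(1-2\epsilon)/4}/\log^3K.$$

*Proof:* For the first part, take $r:=2/\alpha$ in Proposition 2.3. The mean of the measure under $P_1$ is at least $b$. By Markov's inequality, its mean under $P_0$ is at most $a+4/(\alpha\Lambda)$. Lemma 2.6 applies once $K$ is large.

For the second part, the grid that separates all output values gives $\mathrm{MIC}_*\ge I/\log\kappa$. Data processing gives $\mathrm{MIC}_*\le I/\log2$. Take $r:=e^8\kappa^{2\epsilon}$, which is at most $\kappa/\Lambda^8$ for large $K$. The two means differ by at least

$$\frac{\log(r/2)-6}{\log\kappa}\ge2\epsilon+\frac1\Lambda,$$

and Lemma 2.6 applies again. ■

The condition $\epsilon<1/2$ is necessary, since a constant matrix meets tolerance $1/2$.

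By contrast, quadratic measures need only polynomial rank. The following elementary calculation is included for comparison.

**Proposition 3.3 (Quadratic Measures):** In any $(K,q)$-network, each of the following similarity matrices agrees off the diagonal with a positive semidefinite matrix of rank at most $\binom K2$: the Hilbert–Schmidt independence criterion [17], the $\chi^2$-information, and Kendall's $\tau_a$.

*Proof:* Let $\pi$ be the prior. Given feature maps $\phi_i$, put

$$g_i(u):=\mathbb E[\phi_i(Y_i)\mid U=u]-\mathbb E\phi_i(Y_i).$$

The cross-covariance of sensors $i\ne j$ is $\sum_u\pi(u)\,g_i(u)\otimes g_j(u)$. Its squared Hilbert–Schmidt norm is $\langle B_i,B_j\rangle$, where

$$B_i(u,u'):=\sqrt{\pi(u)\pi(u')}\,\langle g_i(u),g_i(u')\rangle.$$

The matrices $B_i$ are symmetric and annihilate $\sqrt\pi$, so they span a space of dimension at most $\binom K2$. The choice $\phi_i(y)=e_y/\sqrt{\Pr(Y_i=y)}$ gives the $\chi^2$-information.

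For Kendall's $\tau_a$, take an independent copy $(U',Y')$ of the network and put

$$B_i(u,u'):=\sqrt{\pi(u)\pi(u')}\;\mathbb E[\operatorname{sign}(Y_i-Y_i')\mid U=u,\,U'=u'].$$

These matrices are antisymmetric, and $\tau_a(Y_i,Y_j)=\langle B_i,B_j\rangle$. ■

### C. Suggestions for Choosing a Similarity Measure

When a low-rank guarantee is required, Proposition 3.3 supplies one without spending any tolerance on approximation. The $\chi^2$-information also vanishes only at independence.

If mutual information itself is wanted, coarse quantization restores a polynomial bound. For fixed $q$ and $\epsilon$, Theorem 2.1 gives rank $K^{O(1)}$. Enlarging the tolerance is less effective. Each additional bit halves $\Delta$, so a quasi-polynomial guarantee requires $\epsilon\ge(1/4-o(1))\log K$ when the outputs are unrestricted. This is a quarter of the entire range of the entries.

## IV. Conclusions and Future Directions

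We have determined how the point-wise rank of a mutual information matrix depends on the number of background states, the sensor resolution, and the tolerance. For $\Delta\ge1$, its worst-case logarithm is governed by

$$\Delta=\min(K^{1/4},\sqrt q)\,e^{-\epsilon},$$

up to powers of $\log K$.

The lower bound uses exponentially many sensors in $\kappa$, and the fraction of entries that it can exempt decreases with $\kappa$. We do not know the rank required when a fixed fraction, such as one percent, may be assigned to the sparse component. The sharp dependence on $m$ for smaller networks and the correct exponent for $\mathrm{MIC}_*$ also remain open.

## Appendix
## Proof of Theorem 2.1

We split the likelihood ratio of a pair of sensors into a few low-rank pieces, each with a dynamic range of about $\kappa$. Polynomial approximation of the logarithm then costs the square root of that range. Implied constants may depend on $\epsilon_0$.

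Discard states and outputs of probability zero, and let $\pi$ be the prior. Define

$$p_{i,y}(u):=\frac{\Pr(Y_i=y\mid U=u)}{\Pr(Y_i=y)},\qquad t(i,y;j,y'):=\sum_u\pi(u)\,p_{i,y}(u)\,p_{j,y'}(u).$$

Note that $\sum_u\pi(u)p_{i,y}(u)=1$. We regard $t$ as a matrix indexed by sensor–output pairs. Let $\mathbb E_{ij}$ average over independent $y$ and $y'$ with the marginal laws of $Y_i$ and $Y_j$. For $i\ne j$,

$$\mathbb E_{ij}t=1,\qquad M_{ij}=\mathbb E_{ij}[t\log t].\tag{9}$$

**Lemma A.1 (Splitting the Likelihood Ratio):** Let $0<\eta\le1/2$ and $\Gamma:=4\kappa/\eta$, and let $h$ be the binary entropy. The network can be modified, changing each $M_{ij}$ by at most $2h(\eta)+2\eta\log\kappa$, so that

$$t=t_0+\dots+t_J,\qquad J+1\le\log_2\Gamma.$$

Each $t_b$ has rank at most $2K$. The entries satisfy

$$t_0\in[0,\Gamma],\qquad t_b\in\{0\}\cup[\ell_b,\Gamma\ell_b]\quad(b\ge1),$$

for numbers $1\le\ell_b\le\Gamma^2$.

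*Proof:* *Case 1: $q<\sqrt K$.* For each sensor, merge the outputs of probability less than $\eta/q$ into its most likely output. The conditional entropy of the old output given the new one is at most $h(\eta)+\eta\log q$. Each mutual information changes by at most twice this amount. Now $p_{i,y}\le q/\eta$, so $t\le q/\eta$, and we take $J=0$.

*Case 2: $q\ge\sqrt K$.* Put $B:=K/\eta$. Let $E$ indicate the event $\pi(U)<1/B$, which has probability at most $\eta$. Conditioning on $E$ changes a mutual information by at most $H(E)\le h(\eta)$. Given either value of $E$, the mutual information lies in $[0,\log K]$. Hence restricting the prior to $E=0$ changes $M_{ij}$ by at most $h(\eta)+\eta\log K$.

After this restriction, $\pi(u)\ge1/B$ and $p_{i,y}(u)\le B$. Assign level $0$ to numbers in $[0,\sqrt B]$, and level $b\ge1$ to numbers in $(2^{b-1}\sqrt B,\,2^b\sqrt B]$. No level exceeds $J:=\lceil\log_2\sqrt B\rceil$.

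Abbreviate $p=p_{i,y}$ and $p'=p_{j,y'}$. Let $t_b$ be the part of the sum defining $t$ in which the smaller of the levels of $p(u)$ and $p'(u)$ equals $b$. The indicator of this condition is

$$\mathbf 1[\operatorname{lev}p(u)=b]\,\mathbf 1[\operatorname{lev}p'(u)\ge b]+\mathbf 1[\operatorname{lev}p(u)>b]\,\mathbf 1[\operatorname{lev}p'(u)=b].$$

Thus $t_b$ is a sum of at most $2K$ matrices of rank one.

Since $pp'\le\min(p,p')(p+p')$, we have $t_b\le2^{b+1}\sqrt B$. For $b\ge1$, every term in $t_b$ is at least

$$B^{-1}\big(2^{b-1}\sqrt B\big)^2=4^{b-1}=:\ell_b.$$

The stated bounds follow from $4\sqrt B\le\Gamma$ and $\ell_b\le B$. ■

We use the following approximation result [18, Theorem 4.1]. For $T>0$ and $0<\xi<1$, the function $e^{-y}$ can be approximated within $\xi$ on $[0,T]$ by a polynomial of degree

$$O\Big(\sqrt{\max\{T,\log(1/\xi)\}\,\log(1/\xi)}\Big).\tag{10}$$

**Lemma A.2 (Approximating the Logarithm):** Let $\rho,W\ge1$ and $0<\delta\le1/2$. Suppose that each variable $x_b$, $0\le b\le J$, ranges over $[0,\rho]$ or over a set $\{0\}\cup[\ell,\rho\ell]$, where $\ell>0$ may depend on $b$. On the part of this domain where $x:=\sum_bx_b\le W$, the function $\log(1+x)$ can be approximated within $\delta$ by a polynomial whose degree in each variable is

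$$O\big(\sqrt\rho\,\log((J+2)W/\delta)\big).$$

*Proof:* We start from

$$\log(1+x)=\int_0^\infty e^{-s}\Big(1-\prod_be^{-sx_b}\Big)\frac{ds}s.$$

Restrict the integral to $[s_0,s_1]$, where $s_0:=\delta/(4W)$ and $s_1:=\log(4/\delta)$. Each omitted part is at most $\delta/4$.

Put $\xi:=\delta s_0/(8(J+1))$ and $g:=\log(1/\xi)\ge s_1$. By (10), a polynomial $R$ of degree $O(g\sqrt\rho)$ approximates $e^{-y}$ within $\xi$ on $[0,g\rho]$.

For a variable of the first kind, replace $e^{-sx_b}$ by $R(sx_b)$. For a variable of the second kind, replace it by $R(s'x_b)$, where $s':=\min(s,g/\ell)$. In both cases the argument of $R$ lies in $[0,g\rho]$. Also, $|e^{-sx_b}-e^{-s'x_b}|\le\xi$ whenever $x_b=0$ or $x_b\ge\ell$.

Each factor therefore has error at most $2\xi$, and the product has error at most

$$(1+2\xi)^{J+1}-1\le4(J+1)\xi.$$

The weight $e^{-s}/s$ has integral at most $1/s_0$ over $[s_0,s_1]$. The replacement thus adds error at most $\delta/2$, and the resulting integral is a polynomial of the required degree. ■

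*Proof of Theorem 2.1:* Apply Lemma A.1 with $\eta=c/\Lambda$. Choose $c=c(\epsilon_0)>0$ so that the change in $M$ is at most $\epsilon_0/8$. Then $\Gamma=O(\kappa\Lambda)$ and $J+1=O(\Lambda)$. Write $M'$ for the modified matrix.

*From degree to rank.* Let $F$ be a polynomial of degree at most $d$ in each of $J+1$ variables, and set

$$L_{ij}:=\mathbb E_{ij}F(t_0,\dots,t_J).$$

Factor each $t_b$ through $\mathbb R^{2K}$. Every column of the entry-wise matrix $F(t_0,\dots,t_J)$ is then a polynomial in the row factors, of degree at most $d$ in each block of $2K$ coordinates. These polynomials form a space of dimension at most $(2K+1)^{d(J+1)}$. Averaging over outputs multiplies on the left and right by fixed matrices, and cannot increase rank. Consequently,

$$\operatorname{rank}L\le\exp\big(O(d\Lambda\log K)\big).\tag{11}$$

Set $r:=e^{2\epsilon-3}/(J+1)$. We choose $F$ according to the size of $r$.

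*Case 1: $r<1$.* Put $\delta:=\epsilon_0/4$. For every $t\ge0$,

$$0\le t\log(t+\delta)-t\log t\le\delta.$$

Apply Lemma A.2 with $x_b=t_b/\delta$, $\rho=\Gamma/\delta$, and $W=(J+1)\Gamma^3/\delta$. Adding $\log\delta$ gives a polynomial within $\delta$ of $\log(t+\delta)$. Let $F$ be $t$ times this polynomial. By (9),

$$|L_{ij}-M_{ij}|\le2\delta+\epsilon_0/8\le\epsilon.$$

The degree is $d=O(\sqrt\kappa\,\Lambda^{3/2})$. Since $r<1$ implies $e^\epsilon=O(\sqrt\Lambda)$, we have $d=O(\Delta\Lambda^2)$.

*Case 2: $r\ge1$.* Put $\ell_0:=1$ and

$$f:=\sum_{b=0}^Jt_b\log(t_b+r\ell_b).$$

The entropy of a distribution on $J+1$ points lies in $[0,\log(J+1)]$, so

$$t\log t-t\log(J+1)\le\sum_bt_b\log t_b\le t\log t.\tag{12}$$

For $b\ge1$, either $t_b=0$ or $t_b+r\ell_b\le2rt_b$. For $b=0$, we have

$$t_0+r\le2r\max(t_0,1),\qquad t_0\log\max(t_0,1)\le t_0\log t_0+1/e.$$

Together with (9) and (12), these inequalities give

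$$-\log(J+1)\le\mathbb E_{ij}f-M'_{ij}\le\log(2r)+1/e.\tag{13}$$

Each variable $t_b/(r\ell_b)$ lies in $[0,\Gamma/r]$. Apply Lemma A.2 to each variable separately, with $\rho=W=\max(1,\Gamma/r)$ and $\delta=1/2$. This replaces every logarithm in $f$ by a polynomial, and changes $\mathbb E_{ij}f$ by at most $1/2$. The resulting polynomial has degree, in each variable,

$$d=O\big((1+\sqrt{\Gamma/r})\Lambda\big)=O\big((1+\Delta)\Lambda^2\big).$$

By (13) and the bound $|M_{ij}-M'_{ij}|\le1/8$, its errors relative to $M$ all lie in one interval, independent of $i$ and $j$, of length at most

$$\log\big(2r(J+1)\big)+\frac1e+1+\frac14\le\log\big(r(J+1)\big)+3=2\epsilon.$$

Subtract the midpoint of this interval from the polynomial to obtain $F$. Then $|L_{ij}-M_{ij}|\le\epsilon$ for all $i\ne j$.

In both cases $d=O((1+\Delta)\Lambda^2)$, and (11) proves the theorem. ■
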